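# A Short Proof of the Greedy Frank–Wolfe Rate for Multiclass Data Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised segmentation of a graph can be posed as the minimization of a penalized quadratic energy over a product of simplices. Faccio, Porcelli, Rinaldi and Stoll proposed a Greedy Frank–Wolfe method for this problem and bounded its stationarity gap by the maximum of two terms. Their proof separates two kinds of iterations and applies the descent lemma to one of them.

We observe that, under the hypothesis of their theorem, any Lipschitz constant of the gradient also bounds the entries of the gradient. The rate then follows by summing one inequality, with no case distinction and no descent lemma. The argument also removes the second term of the bound and one of the two step size assumptions.

## 1. Motivation

Consider a connected undirected graph with $n$ nodes, nonnegative weight matrix $\mathbf W$ and degree matrix $\mathbf D$. Its symmetric normalized Laplacian is
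$$\mathbf L_s=\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}.$$
Some nodes carry one of $K\ge2$ labels, and the task is to label the rest. Diffuse interface methods [1, 5] do so by minimizing an energy that rewards smoothness along edges, agreement with the known labels, and membership in a single class.

Faccio, Porcelli, Rinaldi and Stoll [3] enforce the last requirement with a concave quadratic penalty. They minimize the resulting energy with a variant of the Frank–Wolfe method [4], called Greedy Frank–Wolfe (GFW). Their main convergence result [3, Theorem 4.1] gives an explicit $\mathcal O(T^{-1/2})$ bound on the smallest gap in $T$ iterations, provided the penalty parameter is small.

In their proof, the smallness of this parameter serves only to identify the greedy oracle with the exact one. The rate itself comes from the general nonconvex analysis of [2, 7]. We show that the same hypothesis makes most of that analysis unnecessary.

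### Contribution

First, we give a simpler proof of [3, Theorem 4.1]. That theorem assumes that each step lowers the energy by at least $\rho\bar\alpha_kg_k$. Here $g_k$ is the gap and $\bar\alpha_k$ is a reference step built from a Lipschitz constant $L$ of the gradient. One diagonal entry of the Hessian shows that $L$ dominates every entry of the gradient. It follows that
$$\bar\alpha_k\ge \frac{g_k}{2nL}\qquad\text{at every iteration},$$
and summation finishes the proof. The complete argument consists of estimate (2.4) and Appendices A and C, and it invokes no outside result.

Second, we obtain a slightly stronger statement. The bound has a single term, and no lower bound on the actual step size is assumed. The order in $T$ is unchanged.

For completeness, we also prove the exact penalty theorem, the oracle identity and the one-shot corollary of [3]. We claim no new idea for these three results, and the proof of the rate uses none of them.

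### Organization of the paper

Section 2 describes the model and states the gradient bound. Section 3 reviews the existing proofs of Frank–Wolfe rates. Section 4 states the convergence results, and Section 5 concludes. The proofs are in the appendices.

## 2. The penalty-based model for multiclass segmentation

Let $\Sigma$ be the set of matrices $\mathbf U=(u_{ij})\in\mathbb R^{n\times K}$ whose rows are probability vectors, and let $\bar\Sigma=\Sigma\cap\{0,1\}^{n\times K}$. The known labels are stored in $\hat{\mathbf U}\in\Sigma$. The diagonal matrix $\mathbf D_\omega$ has entries $\omega_i=\omega_0>0$ at labeled nodes and $\omega_i=0$ elsewhere, so the unlabeled rows of $\hat{\mathbf U}$ play no role. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\mathbf 1$ for the all-ones matrix.

With
$$\bar E(\mathbf U)=\tfrac12\langle\mathbf U,\mathbf L_s\mathbf U\rangle+\tfrac12\|\mathbf D_\omega^{1/2}(\hat{\mathbf U}-\mathbf U)\|_F^2$$
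and a penalty parameter $\varepsilon>0$, the problem studied in [3] is
$$E^*=\min_{\mathbf U\in\Sigma}E(\mathbf U),\qquad E(\mathbf U)=\bar E(\mathbf U)+\frac1\varepsilon\langle\mathbf U,\mathbf 1-\mathbf U\rangle. \tag{2.1}$$
Differentiation gives
$$\nabla E(\mathbf U)=\mathbf L_s\mathbf U+\mathbf D_\omega(\mathbf U-\hat{\mathbf U})+\frac1\varepsilon(\mathbf 1-2\mathbf U). \tag{2.2}$$
Throughout, $L$ is any Lipschitz constant of $\nabla E$ on $\Sigma$ in the Frobenius norm.

We use the threshold of the revised text of [3] (an earlier arXiv version has a different one):
$$\tilde\varepsilon=\frac1{KM},\qquad M=\max_i\sum_{l=1}^n|(\mathbf L_s)_{il}|+\max_i\omega_i. \tag{2.3}$$
In the notation of [3], $M=\rho^{max}+d_\omega^{max}$. The entries of $\mathbf U$ and $\mathbf U-\hat{\mathbf U}$ lie in $[-1,1]$, so (2.2) yields the following estimate, also noted in [3]:
$$\Big|\nabla E(\mathbf U)_{ij}-\frac{1-2u_{ij}}{\varepsilon}\Big|\le M\qquad\text{for all }\mathbf U\in\Sigma. \tag{2.4}$$

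Whereas [3] estimates $L$ from above, our proof rests on an estimate from below.

**Proposition 2.1.** *If $\varepsilon<\tilde\varepsilon$, then $|\nabla E(\mathbf U)_{ij}|\le L$ for all $\mathbf U\in\Sigma$ and all $i,j$.*

The purpose of the penalty is explained by the next result, which is [3, Theorem 2.3]. The principle behind it goes back to Raghavachari [11].

**Theorem 2.2.** *Let $0<\varepsilon<2/\lambda_{max}(\mathbf L_s+\mathbf D_\omega)$.*

*(i) All local minimizers of $E$ on $\Sigma$, including the global ones, are binary and are strict local minimizers.*

*(ii) $\operatorname{argmin}_{\Sigma}E=\operatorname{argmin}_{\bar\Sigma}\bar E$.*

## 3. Existing approaches: case analysis and prescribed steps

Lacoste-Julien [7] proved the $\mathcal O(T^{-1/2})$ rate of Frank–Wolfe for smooth nonconvex objectives. Bomze, Rinaldi and Zeffiro [2, Theorem 5.1] treated the away-step variant under the step size conditions later used in [3]. In these proofs a reference step is truncated to remain feasible. The guaranteed decrease is quadratic in the gap when the truncation is inactive. For a full Frank–Wolfe step, a quadratic upper model of the objective gives a decrease that is linear in the gap. Recombining the two cases produces the maximum in [3].

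There are proofs without cases when the step is prescribed. One may take the constant step $1/\sqrt{T+1}$ [10, Theorem 4.7]. For concave objectives, unit steps give an $\mathcal O(1/T)$ rate [8, 9, 12]. These results do not cover all the step sequences allowed in [3, Theorem 4.1].

The closest argument to ours is that of Hu [6, Theorem 6]. With exact gradients, it avoids truncation by taking the step $g_k/C$, where
$$C\ge\max\Big\{L\operatorname{diam}(\Sigma)^2,\ \operatorname{diam}(\Sigma)\max_\Sigma\|\nabla E\|_F\Big\},$$
and it then applies the descent lemma. We share with it the idea of using a constant that dominates the gap. However, Hu's choice fixes the step rule and enlarges the constant in the rate. Proposition 2.1 shows that for problem (2.1) the original constant $L\operatorname{diam}(\Sigma)^2=2nL$ already dominates the gap, so neither change is needed.

## 4. The greedy Frank–Wolfe algorithm

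For $\mathbf U\in\Sigma$, the greedy linear minimization oracle (GLMO) of [3] returns a matrix in $\bar\Sigma$ whose $i$th row is $\mathbf e_{j_i}^\top$, where
$$j_i\in\operatorname*{argmin}_{j:\ u_{ij}>0}\nabla E(\mathbf U)_{ij}.$$
In particular, binary rows of $\mathbf U$ are returned unchanged.

**Algorithm 4.1 (GFW [3]).** Start from $\mathbf U_0\in\Sigma$. For $k=0,1,\dots$, until a stopping test is met:

1. Let $\mathbf S_k$ be the output of the GLMO at $\mathbf U_k$, and put $\mathbf D_k=\mathbf S_k-\mathbf U_k$.
2. Pick $\alpha_k\in(0,1]$ and put $\mathbf U_{k+1}=\mathbf U_k+\alpha_k\mathbf D_k$.

The gap and the reference step are
$$g_k=-\langle\nabla E(\mathbf U_k),\mathbf D_k\rangle,\qquad \bar\alpha_k=\min\Big(1,\frac{g_k}{L\|\mathbf D_k\|_F^2}\Big), \tag{4.1}$$
with the quotient read as $+\infty$ if $\mathbf D_k=0$. We have $g_k\ge0$, since each row contributes a weighted average of the gradient entries on its support minus the smallest of them.

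**Theorem 4.1 (Convergence rate of GFW).** *Let $\varepsilon<\tilde\varepsilon$. Suppose that, for some $\rho>0$, every step of GFW satisfies*
$$E(\mathbf U_k)-E(\mathbf U_{k+1})\ge\rho\,\bar\alpha_kg_k. \tag{4.2}$$
*Then, after any number $T\ge1$ of steps,*
$$g_T^*:=\min_{0\le k<T}g_k\le\sqrt{\frac{2nL\,(E(\mathbf U_0)-E^*)}{\rho T}}. \tag{4.3}$$

Theorem 4.1 of [3] assumes in addition that $\alpha_k\ge\bar\alpha_k$. It bounds $g_T^*$ by the larger of the right-hand side of (4.3) and $2(E(\mathbf U_0)-E^*)/T$. It is therefore contained in the statement above, with the same threshold and constants.

The next fact, established within the proof in [3], shows that $g_k$ is the usual Frank–Wolfe gap.

**Lemma 4.2.** *If $\varepsilon<\tilde\varepsilon$, then $\mathbf S_k$ minimizes $\langle\nabla E(\mathbf U_k),\cdot\rangle$ over all of $\Sigma$. Hence $g_k=0$ exactly when $\mathbf U_k$ is stationary for (2.1).*

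We next consider two standard line searches. Exact line search minimizes $E$ on the segment from $\mathbf U_k$ to $\mathbf S_k$. The Armijo rule, with parameters $\delta\in(0,1)$ and $\gamma\in(0,1/2)$, takes the first $\alpha$ among $1,\delta,\delta^2,\dots$ that lowers $E$ by at least $\gamma\alpha g_k$.

**Corollary 4.3 (One-shot convergence [3]).** *Let $\varepsilon<\tilde\varepsilon$. With either line search, $\mathbf U_1=\mathbf S_0$, and this point is binary and stationary.*

Finally, the one-term bound (4.3) can fail without the hypothesis on $\varepsilon$. It therefore cannot come from merely shortening the general two-case argument, which is valid for every $\varepsilon$.

To see this, take two nodes joined by an edge, both labeled with class 1, and let $\omega_0>8$ and $\varepsilon=2/\omega_0$. On $\Sigma$,
$$E(\mathbf U)=\tfrac12\langle\mathbf U,\mathbf L_s\mathbf U\rangle+\omega_0\big(2-\langle\mathbf U,\hat{\mathbf U}\rangle\big),$$
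so $E^*=0$, and by (2.2) we may take $L=2$. Starting from $\mathbf U_0=\mathbf 1/K$, we get $\mathbf S_0=\hat{\mathbf U}$ and
$$g_0=E(\mathbf U_0)=2\omega_0(1-1/K)>8.$$
The unit step satisfies (4.2) with $\rho=1$. Yet (4.3) with $T=1$ would read $g_0\le\sqrt{8g_0}$, which is false.

## 5. Conclusions and Future Work

Under the hypothesis of [3], the penalty dominates both the gradient and the Hessian of the energy. Comparing the two gives one lower bound on the reference step, valid at all iterations. This comparison replaces the descent lemma, the partition of the iterations and the recombination of two rates.

The argument in Appendix C applies to any differentiable objective on $\Sigma$ whose gradient entries are bounded in modulus by $L$. It would be natural to check this property for the multilayer and hypergraph extensions suggested in [3].

## Appendix A. Proof of Proposition 2.1

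Take distinct $\mathbf V,\mathbf V'\in\Sigma$ that differ only in their first row. By (2.2), the first row of $\nabla E(\mathbf V)-\nabla E(\mathbf V')$ is the first row of $\mathbf V-\mathbf V'$ multiplied by $(\mathbf L_s)_{11}+\omega_1-2/\varepsilon$. Since $(\mathbf L_s)_{11}+\omega_1\le M$, this forces $L\ge2/\varepsilon-M$. Using (2.4) and $1/\varepsilon>KM\ge2M$, we conclude that
$$|\nabla E(\mathbf U)_{ij}|\le\frac1\varepsilon+M\le\frac2\varepsilon-M\le L.\qquad\square$$

## Appendix B. Proof of Theorem 2.2

The matrix $\mathbf H=\mathbf L_s+\mathbf D_\omega-\frac2\varepsilon\mathbf I$ is negative definite, and
$$E(\mathbf U+t\mathbf Z)-E(\mathbf U)=t\langle\nabla E(\mathbf U),\mathbf Z\rangle+\tfrac{t^2}2\langle\mathbf Z,\mathbf H\mathbf Z\rangle. \tag{B.1}$$
Let $\mathbf U$ be a local minimizer and let $\mathbf V\in\Sigma\setminus\{\mathbf U\}$. For $\mathbf Z=\mathbf V-\mathbf U$ and small $t>0$, the left-hand side is nonnegative, so $\langle\nabla E(\mathbf U),\mathbf V-\mathbf U\rangle>0$. Thus $\mathbf U$ is the unique minimizer of $\langle\nabla E(\mathbf U),\cdot\rangle$ on $\Sigma$. Selecting a smallest gradient entry in each row gives a binary minimizer of this linear function, so $\mathbf U$ is binary.

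Any sufficiently close feasible point with the same energy is also a local minimizer. It is therefore binary, and so equals $\mathbf U$. This proves (i).

By compactness, $E$ attains its minimum on $\Sigma$. By (i), it does so only on $\bar\Sigma$, where $E=\bar E$. This proves (ii). $\square$

## Appendix C. Proof of Theorem 4.1

Each row of $\mathbf D_k$ is a difference of two probability vectors. Hence the entries of $\mathbf D_k$ lie in $[-1,1]$ and their absolute values sum to at most $2n$. Together with Proposition 2.1, this gives
$$\|\mathbf D_k\|_F^2\le2n\qquad\text{and}\qquad 0\le g_k\le2nL.$$
Both arguments of the minimum in (4.1) are therefore at least $g_k/(2nL)$. Summing (4.2), we obtain
$$E(\mathbf U_0)-E^*\ \ge\ \rho\sum_{k=0}^{T-1}\bar\alpha_kg_k\ \ge\ \frac{\rho}{2nL}\sum_{k=0}^{T-1}g_k^2\ \ge\ \frac{\rho T}{2nL}\,(g_T^*)^2,$$
which is (4.3). $\square$

## Appendix D. Proof of Lemma 4.2

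We follow [3], treating binary and fractional rows together. Write $\mathbf U=\mathbf U_k$, fix a row $i$, and choose $j$ with $u_{ij}\ge1/K$. If $u_{il}=0$, then (2.4) and $M<1/(K\varepsilon)$ give
$$\nabla E(\mathbf U)_{ij}\le\frac1\varepsilon-\frac2{K\varepsilon}+M<\frac1\varepsilon-M\le\nabla E(\mathbf U)_{il}.$$
So the smallest gradient entry of each row lies on the support of that row, and the GLMO finds it. Consequently $g_k=\max_{\mathbf V\in\Sigma}\langle\nabla E(\mathbf U),\mathbf U-\mathbf V\rangle$, which vanishes exactly at stationary points. $\square$

## Appendix E. Proof of Corollary 4.3

The eigenvalues of $\mathbf L_s+\mathbf D_\omega$ are bounded by its largest absolute row sum, which is at most $M<2/\varepsilon$. Hence the matrix $\mathbf H$ in (B.1) is negative definite.

If $\mathbf D_0=0$, then $\mathbf U_1=\mathbf S_0$ for any step. Otherwise, (B.1) and $g_0\ge0$ show that $E(\mathbf U_0+t\mathbf D_0)$ decreases strictly on $[0,1]$, by more than $g_0$ in total. Both line searches then return $\alpha_0=1$, and again $\mathbf U_1=\mathbf S_0$.

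This matrix is binary, so the GLMO returns it unchanged and $g_1=0$. By Lemma 4.2 it is stationary. $\square$
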